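# Planning with Ontologies under Query-Preserving Coherence Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent explicit-input knowledge and action bases (ceKABs) use conjunctive queries (CQs) over a DL-Lite ontology in action conditions, but their updates preserve only entailed assertions. We ask what happens to planning if updates preserve a maximal set of entailed CQs instead. We consider tasks with finitely many objects and predicates of arity at most two, for which plan existence is in PSpace under the original semantics. If effects may delete assertions $\exists Q(c)$, we obtain a dichotomy for all $\textit{DL-Lite}_{core}^{(\mathcal{HF})}$ TBoxes: plan existence is undecidable if the functional roles can form a cycle, and ExpSpace-complete otherwise. If effects contain only facts, the same criterion determines decidability whenever the domains and ranges of functional roles are subsumed by concept names. In particular, a small blocks world ontology makes planning undecidable. Without functionality, updates have unique results and can be compiled polynomially into PDDL. For each such TBox and effects containing only facts, we determine whether plan existence is NExpTime- or ExpSpace-complete.

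## 1 Introduction

Automated planning looks for a sequence of actions that leads from an initial state to a goal. *Explicit-input knowledge and action bases* (eKABs) add a description logic TBox, and their action conditions ask which CQs follow from the state and the TBox (Calvanese et al. 2016). Borgwardt, Nhu, and Röger (2025) make the effects aware of the TBox as well. Their *ceKABs* use the *coherence update semantics* (De Giacomo et al. 2021), which keeps as many entailed facts as the effects allow.

Thus, conditions read CQs, whereas updates protect only facts. An action can therefore lose information that later actions ask for, although its effects do not contradict that information.

**Example 1.** The blocks world TBox of Borgwardt, Nhu, and Röger (2025) is

$$\begin{gathered}
\mathsf{on\_block}\sqsubseteq\mathsf{on},\quad \mathsf{on\_table}\sqsubseteq\mathsf{on},\quad \mathsf{Block}\equiv\exists\mathsf{on},\quad \mathsf{funct}\ \mathsf{on\_block},\\
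\exists\mathsf{on\_block}^-\sqsubseteq\mathsf{Block},\quad \exists\mathsf{on\_block}^-\sqsubseteq\mathsf{Blocked},\quad \exists\mathsf{on\_table}^-\sqsubseteq\mathsf{Table},\\
\mathsf{Block}\sqsubseteq\neg\mathsf{Table},\quad \exists\mathsf{on\_block}\sqsubseteq\neg\exists\mathsf{on\_table}.
\end{gathered}$$

Suppose that we delete $\mathsf{on}(b,t)$ in the state $\{\mathsf{on\_table}(b,t),\mathsf{Wooden}(t)\}$. We still know that $b$ is on something, because $\exists\mathsf{on}$ happens to have the name $\mathsf{Block}$. We no longer know that $b$ is on a table. Adding the abbreviation $\mathsf{Grounded}\equiv\exists\mathsf{on\_table}$ would preserve this knowledge, so an abbreviation can change whether a plan exists. Even then, we forget that $b$ is on something wooden.

We study the semantics in which updates protect all CQs, which we call *query coherence*. Is it enough to track finitely many additional queries, and can the resulting tasks still be given to a classical planner?

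The answer depends on whether the TBox is *cyclic*, that is, whether its functional roles can be chained in a cycle. The table lists our results on plan existence for each fixed $\textit{DL-Lite}_{core}^{(\mathcal{HF})}$ TBox, with finitely many objects and predicates of arity at most two. *Atomic* effects contain only facts, while *general* effects may also contain assertions $\exists Q(c)$.

| TBox | General effects | Atomic effects |
|---|---|---|
| no functionality, not erasing | ExpSpace-complete | NExpTime-complete |
| no functionality, erasing | ExpSpace-complete | ExpSpace-complete |
| acyclic | ExpSpace-complete | in ExpSpace |
| cyclic | undecidable | undecidable if typed |

The properties of TBoxes are given in Definition 2 and can be checked in polynomial time. The TBox of Example 1 is cyclic and typed. If an update has several results, we let the planner choose one, but all lower bounds use only updates with a unique result.

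We also show that an explicit finite set of queries suffices for acyclic TBoxes, and we give a polynomial compilation into PDDL for TBoxes without functionality. In the undecidable cases, there is no compilation scheme of any size.

### 1.1 Closely Related Work

Borgwardt, Nhu, and Röger (2025) compile ceKABs into PDDL and prove ExpSpace-completeness. Their lower bound relies on predicates of unbounded arity outside the ontology. Their extension to Horn inclusions (2026) also preserves, inserts and deletes assertions $\exists Q(c)$. We take general effects from that work. Its semantics keeps $\exists\mathsf{on\_table}(b)$ in Example 1, but not that $b$ is on something wooden.

The idea of a *preservation language* for ontology change is due to Cuenca Grau et al. (2012). Maximal preservation of CQs underlies optimal repairs of quantified ABoxes, which use anonymous copies of individuals (Baader et al. 2021), and CQ censors in controlled query evaluation (Lembo, Rosati, and Savo 2019). Our definition of a single update follows these ideas. Our results concern reachability under unboundedly many such updates.

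Planning in knowledge and action bases is known to be undecidable when actions introduce new objects (Bagheri Hariri et al. 2013; Calvanese et al. 2016). In our undecidability proof, the set of objects is finite and conditions only ask for facts about these objects.

## 2 Preliminaries

### 2.1 The Description Logic DL-Lite

We use $\textit{DL-Lite}_{core}^{(\mathcal{HF})}$ (Artale et al. 2009). A *basic role* $Q$ is a role name $P$ or its inverse $P^-$, and $P^-(x,y)$ stands for $P(y,x)$. A *basic concept* $B$ is a concept name or has the form $\exists Q$. A *TBox* $\mathcal T$ is a finite set of positive inclusions $B\sqsubseteq B'$, $Q\sqsubseteq Q'$, negative inclusions $B\sqsubseteq\neg B'$, $Q\sqsubseteq\neg Q'$, and axioms $\mathsf{funct}\,F$. In the last case, the basic role $F$ is *functional*, and neither $F$ nor $F^-$ may be the right-hand side of a positive role inclusion.

We fix a finite set $\mathcal P$ of predicates of arity at most two and a finite set $\mathcal O$ of *objects*, which are interpreted as themselves. A *query* is a Boolean CQ over $\mathcal P$ and $\mathcal O$. A *fact* is a ground atom. An *assertion* is a fact or a query $\exists y.Q(c,y)$, written $\exists Q(c)$. Consistency and entailment are always relative to $\mathcal T$.

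We use the following standard properties (Calvanese et al. 2007; Poggi et al. 2008).

- **(D1)** The chase of a consistent query $q$ is a *canonical model* $C_q$: a model of $\mathcal T$ and $q$ with a homomorphism, fixing the objects, into every such model. It satisfies exactly the queries entailed by $q$.
- **(D2)** For a finite set $N$ of queries, consistency and $N\models q$ are decidable in time $(\|N\|+2)^{\mathrm{poly}(|\mathcal T|+|q|)}$. Moreover, consistency is in P and entailment is in NP.
- **(D3)** An inconsistent set of facts has an inconsistent subset of size at most two. An assertion entailed by a consistent set of facts is entailed by one of them.

Results on sets of facts transfer to queries as usual. One first identifies the terms that functionality forces to be equal, reporting inconsistency if these include two objects. The remaining variables are then read as fresh individuals. Without functionality, the first step is void.

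### 2.2 ceKAB Tasks and Compilations

A *task* $(\Delta,\mathcal O,\mathcal I,\mathcal G)$ has a *domain description* $\Delta=(\mathcal P,\mathcal A,\mathcal T)$, a consistent set $\mathcal I$ of initial facts, and a goal fact $\mathcal G$. Each action in $\mathcal A$ has parameters, a precondition, and conditional effects that may have additional universally quantified variables. Conditions are built from expressions $[q(\vec x)]$, meaning that the CQ $q$ is entailed, using Boolean connectives and quantifiers over $\mathcal O$. Unions of CQs add nothing, by the existence of canonical models. Since states matter only up to equivalence, all atoms in conditions are read by entailment.

In a given state, the triggered effects of a ground action form its *update* $U=(U^+,U^-)$, a pair of sets of assertions to be inserted and deleted. The update is *compatible* if $U^+$ is consistent and entails no member of $U^-$. A ground action is *applicable* if its precondition holds and its update is compatible.

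A *compilation scheme* maps $\Delta$ to a PDDL domain and additional constants. It maps $(\mathcal O,\mathcal I)$ and $(\mathcal O,\mathcal G)$ in polynomial time to an initial state and a goal, such that plan existence is preserved. It is *polynomial* if the image of $\Delta$ has polynomial size. As in Borgwardt, Nhu, and Röger (2025), PDDL has conditional effects and first-order conditions with equality.

## 3 eKABs with Query Coherence Semantics

A *state* is a consistent set of queries. A *preservation language* $L$ is a set of queries that contains all facts. We write $cl_L(s)=\{q\in L\mid s\models q\}$, and omit $L$ if it contains all queries.

**Definition 1.** Let $U$ be a compatible update. A set $M$ of queries is *safe* if $M\cup U^+$ is consistent and entails no member of $U^-$. An *$L$-result* of $U$ in $s$ is a state $M\cup U^+$, where $M$ is a maximal safe subset of $cl_L(s)$.

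Ground actions $a_1,\dots,a_n$ form an *$L$-plan* if there are states $\mathcal I=s_0,\dots,s_n$ such that $s_n\models\mathcal G$, each $a_i$ is applicable in $s_{i-1}$, and $s_i$ is an $L$-result of its update in $s_{i-1}$.

Maximal safe subsets exist by compactness and Zorn's lemma. If $L$ consists of the facts, we recover coherence plans. Their existence is in PSpace, since there are only polynomially many assertions.

From now on, *result* and *plan* refer to the language of all queries. Adding an abbreviation $A\equiv\exists Q$ does not change these plans, since every new query is equivalent to an old one.

Results need not be unique. Suppose that $f$ is functional and we delete $f(a,b)$ in $\{f(a,b),f(d,b)\}$. We can keep $f(d,b)$ or $\exists x.f(a,x)\wedge f(d,x)$, but not both.

**Definition 2.** The graph $G_{\mathcal T}$ has the functional roles as vertices. It has an edge $F\to F'$ if $\{F(a,b),F'(b,c)\}$ is consistent for three distinct individuals $a,b,c$. The TBox $\mathcal T$ is

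- *cyclic* if $G_{\mathcal T}$ has a directed cycle, possibly a loop, and *acyclic* otherwise;
- *typed* if, for every functional $F$, each of $\exists F$ and $\exists F^-$ is subsumed by a concept name of $\mathcal T$;
- *erasing* if, for some satisfiable $Q$, it entails $\exists Q\sqsubseteq A$ for a concept name $A$, or $\exists Q\sqsubseteq\neg B$ for a satisfiable basic concept $B$.

### 3.1 Finite Preservation Languages

A *path term* has the form $cF_1\cdots F_j$, where $c$ is an object, $j\ge0$, and all $F_i$ are functional. Its *value* in a model of $\mathcal T$ is the element reached from $c$ along these roles, if there is one. Atoms over path terms are read as queries by spelling out the paths with fresh variables. Likewise, an equation $t\approx t'$ between path terms that are not both objects is the query stating that the two paths have a common endpoint.

Let $r$ be the number of functional roles and let $k\ge2$. Using only path terms of length at most $r$, the language $L_k$ consists of

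- all equations between path terms, and
- all existentially closed conjunctions of at most $k$ atoms over variables and path terms.

It contains all assertions. Up to renaming variables, it has exponentially many members, each of polynomial size. For a set $N$ of queries, let $N{\downarrow}$ be the set of members of $L_k$ that are entailed by a *single* member of $N$.

The key observation is that arbitrarily large queries interact only through these small consequences.

**Lemma 1.** *Let $\mathcal T$ be acyclic and let $N$ be a set of individually consistent queries. Then $N$ is consistent iff $N{\downarrow}$ is, and both sets entail the same members of $L_k$.*

*Proof.* Clearly, $N$ entails $N{\downarrow}$. Given a model $I$ of $\mathcal T$ and $N{\downarrow}$, it suffices to construct a model $J$ of $\mathcal T$ and $N$ such that every member of $L_k$ true in $J$ is true in $I$.

For $q\in N$, call an element of $C_q$ *anchored* if it is reachable from an object along functional roles. A shortest such path has pairwise distinct elements, so its roles form a walk in $G_{\mathcal T}$. Hence, every anchored element is the value of a path term of length at most $r$.

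Define a map $g_q$ on $C_q$ as follows. It sends the value of such a path term $t$ to the value of $t$ in $I$. This is well defined, because $I$ satisfies all equations of $L_k$ that hold in $C_q$, including those of the form $t\approx t$. It sends each unanchored element to its own new element, using different new elements for different $q$. Let $J$ have the elements of $I$ and the new elements. Its atoms are exactly the images of the atoms of all $C_q$.

We claim:

$(\ast)$ *Any $k$ or fewer atoms of $J$ can be mapped homomorphically into $I$, fixing the elements of $I$.*

To see this, choose a preimage in some $C_q$ for each atom. For each $q$, take the chosen atoms of $C_q$, and replace anchored elements by path terms and the others by variables. The resulting member of $L_k$ holds in $C_q$, so it belongs to $N{\downarrow}$ and has a match in $I$. The matches for different $q$ concern disjoint sets of new elements. They therefore combine into the required map.

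We check that $J$ is a model. It satisfies $N$, since each $g_q$ is a homomorphism. The premise of a positive inclusion is witnessed by one atom, which comes from some $C_q$, and the conclusion holds there. A violation of a negative inclusion is witnessed by at most two atoms and would transfer to $I$ by $(\ast)$.

Now let $F$ be functional and let $F(d,e)$ hold in $J$. If $d$ is new, all its $F$-atoms come from one element of one $C_q$, so $e$ is unique. If $d$ is in $I$, its preimages are anchored, and so are their $F$-successors. Then $e$ is in $I$, and $F(d,e)$ holds in $I$ by $(\ast)$. Again, $e$ is unique.

The last argument also shows that a path term with a value in $J$ has the same value in $I$. Together with $(\ast)$, this transfers all members of $L_k$ from $J$ to $I$. ∎

**Theorem 1.** *Let $\mathcal T$ be acyclic, let $k\ge2$ bound the number of atoms in each CQ of a task, and let $L\supseteq L_k$. Then the $L$-plans of the task are exactly its $L_k$-plans.*

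*Proof.* Fix a state $s$ and a compatible update $U$. For $M\subseteq cl_L(s)$, the set $(M\cup U^+){\downarrow}$ is equivalent to $M{\downarrow}\cup U^+$. By Lemma 1, $M$ is safe iff $M{\downarrow}$ is safe. Moreover, $M\cup U^+$ and $M{\downarrow}\cup U^+$ have the same $L_k$-consequences.

Let $M$ be a maximal safe subset of $cl_L(s)$. Adding consequences preserves safety, so $M{\downarrow}=M\cap L_k$. Suppose that $p\in cl_{L_k}(s)$ and that $M{\downarrow}\cup\{p\}$ is safe. Then the equivalent set $(M\cup\{p\}){\downarrow}$ is safe, hence so is $M\cup\{p\}$, and $p\in M$. Thus, $M{\downarrow}$ is a maximal safe subset of $cl_{L_k}(s)$.

Conversely, every maximal safe subset $M_0$ of $cl_{L_k}(s)$ extends to a maximal safe subset $M$ of $cl_L(s)$. Then $M{\downarrow}=M\cap L_k=M_0$.

Hence, the $L$-results and the $L_k$-results yield the same sets of $L_k$-consequences, and these depend only on $cl_{L_k}(s)$. Applicability, updates and the goal also depend only on $cl_{L_k}(s)$. The claim follows by induction along the action sequence. ∎

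### 3.2 Updates without Functionality

Without functionality, only objects are anchored. Apart from isolated elements, the structure $J$ above is then the union $J(N)$ of the models $C_q$, $q\in N$, glued at the objects. If $N$ is consistent, then $J(N)$ is a model of $N$ that maps homomorphically into every model of $N$. It is thus a canonical model of $N$.

An atom is *harmful* for an update if its existential closure, taken alone, is not safe.

**Lemma 2.** *Let $\mathcal T$ have no functionality axioms, let $s$ be a state, and let $U$ be compatible.*

1. *A set $M\subseteq cl(s)$ is safe iff none of its queries contains a harmful atom. Hence, there is a unique result $s'$.*
2. *A consistent non-ground atom is harmful iff it has the form $Q(c,y)$ with $c\in\mathcal O$ and, for some basic concept $B$, either $\mathcal T\models\exists Q\sqsubseteq B$ and $B(c)\in U^-$, or $\mathcal T\models\exists Q\sqsubseteq\neg B$ and $U^+\models B(c)$.*
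3. *Let $q$ be a fact, or a query $\exists x.\varphi(x)$ whose only variable occurs in every atom. Then $s'\models q$ iff one of the following holds:*
   - *$s\models q$ and $q$ has no harmful atom;*
   - *$U^+\models q$;*
   - *$q$ has the second form and $s'\models\varphi(o)$ for some object $o$.*

*Proof.* (1) A query with a harmful atom is unsafe. Conversely, let $M$ be unsafe. By compactness, we can assume that it is finite. Rename variables apart and apply (D3) to the atoms of $M\cup U^+$. Since $M$ and $U^+$ are each consistent, an inconsistency involves one atom from each. If there is none, a member of $U^-$ follows from one atom, which is not from $U^+$. In both cases, we have found a harmful atom in $M$.

(2) The conditions clearly imply harmfulness. For the converse, consider the chase $C$ of the atom. It has no nullary atom and no role atom between objects. An object $c$ belongs to a basic concept $B$ in $C$ only if the atom has the form $Q(c,y)$ and $\mathcal T\models\exists Q\sqsubseteq B$. If neither condition holds, gluing $C$ to the canonical model of $U^+$ at the objects therefore violates no negative inclusion and satisfies no member of $U^-$.

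(3) Each condition implies $s'\models q$. Conversely, take a match of $q$ in $J(s')$. Unless it sends $x$ to an object, it lies within one $C_p$ with $p\in s'$, so $p\models q$. If $p\notin U^+$, then $s\models q$ and $\{q\}$ is safe. ∎

### 3.3 Compilation to PDDL

Although $L_k$ is exponentially large, one predicate of polynomial arity can store it. We combine the request and update actions of Borgwardt, Nhu, and Röger (2025) with quantification over two constants, as used for query rewriting by Gottlob and Schwentick (2012).

**Theorem 2.** *Tasks without functionality axioms admit a polynomial compilation scheme into PDDL under which plans of length $n$ correspond to plans of length $2n+1$.*

*Proof.* Let $k\ge2$ be the least bound on the number of atoms in the CQs of $\Delta$, and add two constants $0,1$. A *code* of a member of $L_k$ has two parts. The first is a bit string of polynomial length that describes a conjunction over variables and $2k$ placeholders. The second is a $2k$-tuple that fills the used placeholders with objects and the others with $0$.

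Validity of codes, consistency, and entailment among at most $k+1$ coded queries depend only on the bits and on equalities between entries. They are in NP by (D2). Each is therefore expressed by a first-order formula of polynomial size, independent of $\mathcal O$, that quantifies over the witness bits and gate values of a verifying circuit.

A predicate $\mathit{Known}$ stores the codes of $cl_{L_k}(s)$. Each original action becomes a *request action*, whose conditions use $\mathit{Known}$-atoms in place of the expressions $[q]$. It requires a flag $\mathit{updating}$ to be false, sets the flag, and records $U^+$ and $U^-$ in request predicates, one pair for each form of assertion.

By (D3), compatibility can be checked on pairs of requests. Similarly, a known query is safe iff it is consistent with each requested insertion and entails no requested deletion. Both properties thus have formulas of polynomial size.

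Let $\mathit{New}(u)$ state that $u$ is a code whose query follows from at most $k$ coded queries, each of which is a requested insertion or is known and safe. For any consistent $N$, a match of at most $k$ atoms in $J(N)$ uses at most $k$ of the models $C_q$. By Lemma 2(1) and the proof of Theorem 1, $\mathit{New}$ therefore defines exactly the codes of $cl_{L_k}(s')$.

A single *update action* requires $\mathit{updating}$ and compatibility. Its conditional effects set $\mathit{Known}$ and the original facts according to $\mathit{New}$, and clear the requests and the flag. Initially, $\mathit{Known}$ is empty, the flag is set, and the facts of $\mathcal I$ are requested insertions. The goal is $\mathcal G\wedge\neg\mathit{updating}$.

Every PDDL plan consists of one update action followed by pairs of request and update actions. Each pair simulates exactly one original action. ∎

## 4 Complexity of Plan Existence

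### 4.1 Acyclic TBoxes

**Theorem 3.**

1. *Plan existence is in ExpSpace for acyclic TBoxes, even if the TBox is part of the input. With general effects, it is ExpSpace-hard for every fixed TBox.*
2. *For a fixed TBox without functionality axioms and with atomic effects, plan existence is ExpSpace-complete if the TBox is erasing, and NExpTime-complete otherwise.*

*Proof.* **Upper bounds.** By Theorem 1, a nondeterministic algorithm needs to store only $cl_{L_k}(s)$. It guesses an applicable action and a subset of the stored queries, and checks that this subset is safe and has no safe extension by one query. It then computes the next set. By (D2), each step takes exponential time. Savitch's theorem yields membership in ExpSpace.

In the non-erasing case of (2), Lemma 2(2) shows that no consistent non-ground atom is ever harmful. Thus, an entailed query without ground atoms remains entailed forever. The set $cl_{L_k}(s)$ is determined by its facts and its members without ground atoms. The first component has exponentially many possible values, and the second changes at most $|L_k|$ times along a plan. A shortest plan does not repeat $cl_{L_k}(s)$, so it has at most exponential length. It can be guessed and verified in NExpTime.

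**Tiling problems.** An instance consists of a set of tiles, horizontal and vertical compatibility relations, tiles for the first and last cell, and a number $n$ in unary. Tiling a $2^n\times2^n$ square is NExpTime-complete. Tiling a rectangle of width $2^n$ and some height is ExpSpace-complete (van Emde Boas 1997).

We call a predicate *fresh* if it does not occur in $\mathcal T$. By Lemma 2, facts over fresh predicates behave classically under atomic effects. They provide a finite control, the compatibility relations, and registers for a tile and for $n$-bit counters. Bits and tiles are objects. It remains to store exponentially many tuples.

**Storing tuples.** Take fresh roles $R_1,\dots,R_h$ and a separate object $w$, and let

$$\mathit{mem}(\vec v)=\exists x.\,R_1(x,v_1)\wedge\dots\wedge R_h(x,v_h).$$

To *write* $\vec v$, insert all facts $R_i(w,v_i)$ and delete them in the next step. No other $R_i$-facts are ever inserted. By Lemma 2(2), no atom of $\mathit{mem}(\vec v)$ is harmful. By Lemma 2(3), $\mathit{mem}(\vec v)$ is therefore entailed exactly if $\vec v$ has been written.

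The task visits the cells of the square row by row. For each cell, it chooses a tile and checks it against the preceding tile of the row, which is held in a register. It checks the tile in the preceding row using $[\mathit{mem}]$. It then writes the tuple consisting of the row bits, the column bits and the chosen tile. The first and last cell must receive the prescribed tiles, and completing the last cell establishes the goal. This task has polynomial size and has a plan iff a tiling exists, which proves NExpTime-hardness.

**Erasing tuples.** Let $\mathcal T$ be erasing, with $Q$ as in Definition 2. Take two further objects $c_0,c_1$, called *pages*, and for each page $c$ let

$$\mathit{mem}_c(\vec v)=\exists x.\,Q(c,x)\wedge R_1(x,v_1)\wedge\dots\wedge R_h(x,v_h).$$

Writing to $c$ additionally inserts and then deletes $Q(c,w)$. This is compatible since $Q$ is satisfiable, and it makes no atom of these queries harmful.

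To *clear* $c$, delete $A(c)$ if $\mathcal T\models\exists Q\sqsubseteq A$. Otherwise, $\mathcal T\models\exists Q\sqsubseteq\neg B$ for a satisfiable $B$. Then insert $B(c)$ if $B$ is a concept name, and insert $Q'(c,e)$ for a spare object $e$ if $B=\exists Q'$. This update is compatible. By Lemma 2(2), the only atom of the memory queries that it makes harmful is $Q(c,x)$.

The fact $Q(c,w)$ holds only during a write to $c$. Hence, by Lemma 2(3), $\mathit{mem}_c(\vec v)$ is entailed iff $\vec v$ has been written to $c$ and $c$ has not been cleared since.

We now drop the row counter and store consecutive rows on alternating pages, clearing each page before reuse. A flag marks the first row. The goal can be established after any complete row that ends with the prescribed tile. This proves ExpSpace-hardness in (2).

With general effects, the same construction works for the empty TBox: take a fresh $Q$ and clear $c$ by deleting $\exists Q(c)$. Adding a TBox over other predicates changes nothing, since it is satisfied when its predicates are empty. This proves hardness in (1). ∎

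### 4.2 Cyclic TBoxes

The memory above can be queried, but its anonymous elements never receive a name again. Functionality makes this possible.

**Example 2.** In Example 1, abbreviate $\mathsf{on\_block}$ by $f$ and start from $f(a,z)$. Insert $f(b,a)$ and then delete $\mathsf{Block}(a)$. The query $\exists x.f(b,x)\wedge f(x,z)$ survives, so the tower keeps its height while the name $a$ becomes available again. If we later insert $f(b,c)$, functionality identifies the anonymous block with $c$, and we obtain $f(c,z)$.

Thus, finitely many names can maintain a tower of any height. The main difficulty is to control all the other queries that survive these updates. We do so by constructing an explicit model that satisfies all of them.

**Theorem 4.** *For every cyclic TBox $\mathcal T$, there is a fixed domain description with TBox $\mathcal T$ for which plan existence is undecidable. Its conditions only ask for facts, and every update that can occur in the tasks of the reduction has a unique result. If $\mathcal T$ is typed, atomic effects suffice.*

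*Proof.* If $\mathcal T$ is typed, let $\mathcal B$ be the set of its concept names. Otherwise, let $\mathcal B$ be the set of all basic concepts over its signature. Call a basic role $Q$ of $\mathcal T$

- *rigid* if $Q$ or $Q^-$ is functional;
- *loose* if $\mathcal T$ entails no inclusion $\exists Q\sqsubseteq B$ with $B\in\mathcal B$.

For either choice of $\mathcal B$, loose roles are not rigid. Moreover, if $Q$ is loose and $\mathcal T\models\exists Q\sqsubseteq\exists Q'$, then $Q'$ is loose.

**A model with two lines.** Repeating a cycle of $G_{\mathcal T}$ gives functional roles $F_i$, $i\in\mathbb Z$, with a period $m\ge3$ and edges $F_{i+1}\to F_i$. Consider the facts $F_i(e_i,e_{i-1})$ over distinct individuals $e_0,\dots,e_{m-1}$, with indices modulo $m$. Any two of them have disjoint individuals or form a pattern from Definition 2. By (D3), they have a common model $Z$, which we restrict to the signature of $\mathcal T$.

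We define a structure $D$ with a projection $\pi$ to $Z$. Its *ordinary* elements are the triples $(d,j,\rho)$ with $d\in Z$, $j\in\mathbb Z$ and $\rho\in\{1,2\}$, and these project to $d$. It also has *idle* elements $u_{\rho,i}$ for $0\le i<m$, which project to $e_i$. Set $\delta(e_0,e_{m-1})=-1$, $\delta(e_{m-1},e_0)=1$, and $\delta=0$ on all other pairs. The atoms of $D$ are as follows.

- $A(x)$ holds iff $x$ is ordinary and $A(\pi x)$ holds in $Z$.
- For rigid $Q$, the atoms are $Q((d,j,\rho),(e,j+\delta(d,e),\rho))$ for all $Q(d,e)$ in $Z$ and all $j,\rho$.
- For non-rigid $Q$, the atom $Q(x,y)$ holds iff $Q(\pi x,\pi y)$ holds in $Z$, $Q$ is loose in case $x$ is idle, and $Q^-$ is loose in case $y$ is idle.

These clauses agree for $Q$ and $Q^-$. We check that $D$ is a model of $\mathcal T$.

Negative inclusions hold because $\pi$ is a homomorphism, and functionality holds by the second clause. Positive role inclusions hold because their right-hand sides are non-rigid and superroles of loose roles are loose. For positive concept inclusions, note that an ordinary element belongs to the same basic concepts as its projection. An idle element belongs exactly to those concepts $\exists Q$ of its projection for which $Q$ is loose. Every basic concept of $\mathcal T$ that subsumes such a concept is again of this form.

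For $n=jm+i$ with $0\le i<m$, write $\langle n\rangle_\rho=(e_i,j,\rho)$. Then $D$ contains $F_n(\langle n\rangle_\rho,\langle n-1\rangle_\rho)$ for all $n$.

**Configurations.** We use objects $z_\rho$ and $a_{\rho,i}$, with $i$ taken modulo $m$, as well as a set of *input objects*. A *configuration* $\gamma$ specifies

- one nullary control fact from a fixed finite set;
- a set of *unread* input objects;
- for each $a_{\rho,i}$, either the idle element $u_{\rho,i}$ or a position $\langle n\rangle_\rho$ with $n\ge1$ and $n\equiv i\pmod m$.

The model $D_\gamma$ is obtained from $D$ by naming the specified elements $a_{\rho,i}$ and naming $\langle0\rangle_\rho$ as $z_\rho$. We add the control fact. We also add the input objects and one anonymous element $\star$, all without role atoms. A fresh concept $\mathit{In}$ holds for $\star$ and the unread input objects.

If $a$ is at position $\langle n\rangle_\rho$, its *chain query* is $aF_n\cdots F_1\approx z_\rho$. A state $s$ *represents* $\gamma$ if $D_\gamma\models s$ and $s$ entails all chain queries, the control fact, and $\mathit{In}(c)$ for all unread $c$.

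Such a state entails exactly the correct control fact and $\mathit{In}$-facts. It entails $F_1(a_{\rho,1},z_\rho)$ iff $a_{\rho,1}$ is at position $\langle1\rangle_\rho$: in that case this fact is a chain query, and otherwise it is false in $D_\gamma$.

**Steps.** A step changes $\gamma$ to $\gamma'$. Its update deletes the control fact, inserts a different one, and performs at most one of the following operations.

- *Attach.* Suppose that $a_{\rho,n}$ is at $\langle n\rangle_\rho$ and all other $a_{\rho,i}$ are idle. Attaching upwards inserts $F_{n+1}(a_{\rho,n+1},a_{\rho,n})$ and places $a_{\rho,n+1}$ at $\langle n+1\rangle_\rho$. If $n\ge2$, attaching downwards inserts $F_n(a_{\rho,n},a_{\rho,n-1})$ and places $a_{\rho,n-1}$ at $\langle n-1\rangle_\rho$.
- *Release $a$.* Delete $B(a)$ for all $B\in\mathcal B$, and move $a$ to its idle element.
- *Read $c$.* Delete $\mathit{In}(c)$, and remove $c$ from the unread objects.

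Let $s$ represent $\gamma$. We claim that every step has a unique result, and that this result represents $\gamma'$.

The model $D_{\gamma'}$ satisfies $U^+$ and no member of $U^-$. Thus, the update is compatible, and every set of queries true in $D_{\gamma'}$ is safe. Conversely, let $q\in cl(s)$ with $\{q\}$ safe. Then $q$ has a match in $D_\gamma$ and contains no control fact. We turn this into a match in $D_{\gamma'}$.

- For *attach*, compose the match with the map that sends the relevant idle element to the new position and fixes everything else. This map is a homomorphism, since both elements have the same projection and the idle one occurs only in non-rigid role atoms.
- For *release*, keep the values of all variables and change only the element denoted by $a$. The query has no concept atom on $a$: those over $\mathcal T$ are excluded by safety, and $\mathit{In}(a)$ is false in $D_\gamma$. Safety also implies that $Q$ is loose for every atom $Q(a,t)$ of $q$, read in either direction. These atoms therefore remain true when $a$ is idle.
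- For *read*, the constant $c$ does not occur in $q$, since its only true atom $\mathit{In}(c)$ is unsafe. Send the variables that were mapped to $c$ to $\star$.

If no operation is performed, the match is unchanged. Consequently, the unique result is

$$\{q\in cl(s)\mid D_{\gamma'}\models q\}\cup U^+.$$

It holds in $D_{\gamma'}$. It contains the required control fact and $\mathit{In}$-facts, and the chain queries of all objects that keep their position. The chain query of a newly attached object follows from that of its neighbour and the inserted fact. For attaching downwards, this uses the functionality of $F_n$. This proves the claim.

**Simulation.** Fix a two-counter machine for which halting from counter values $(\ell,0)$ is undecidable, given $\ell$ (Minsky 1967). Counter $\rho$ has value $v$ if $a_{\rho,v+1}$ is at $\langle v+1\rangle_\rho$ and all other $a_{\rho,i}$ are idle.

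The zero test is $[F_1(a_{\rho,1},z_\rho)]$. An increment attaches upwards and then releases the old object. A decrement, guarded by the negated zero test, attaches downwards and then releases the old object. The updates depend only on the counter values modulo $m$. The control fact records these residues, the current instruction, and the phase of its execution. Hence, finitely many actions suffice.

For input $\ell$, take input objects $c_1,\dots,c_\ell$. The initial state consists of all $\mathit{In}(c_j)$, both facts $F_1(a_{\rho,1},z_\rho)$, and the initial control fact. It represents a configuration in which both counters are zero. The task first repeatedly reads an unread object and increments the first counter, until $\neg\exists x.[\mathit{In}(x)]$ holds. It then simulates the machine, and the goal is the control fact entered on halting.

The domain description does not depend on $\ell$. By the claim, a plan exists iff the machine halts. ∎

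**Corollary 1.** *For the domain descriptions of Theorem 4, there is no compilation scheme into PDDL, regardless of its size or the length of its plans. This applies in particular to the TBox of Example 1 with atomic effects.*

*Proof.* A compilation scheme would reduce an undecidable problem to plan existence for a fixed PDDL domain, which is decidable. In Example 1, $G_{\mathcal T}$ has a loop at $\mathsf{on\_block}$, and both $\exists\mathsf{on\_block}$ and $\exists\mathsf{on\_block}^-$ are subsumed by $\mathsf{Block}$. ∎

## 5 Discussion and Conclusion

We have determined what it costs to let coherence updates protect the same queries that action conditions can ask. For acyclic TBoxes, enlarging the preservation language has no further effect once it contains $L_k$. For cyclic TBoxes, with general effects or under the typing condition, the preserved queries can store unbounded counters.

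The boundary of decidability does not depend on letting the planner choose among results. The undecidability proof is deterministic, and the finite abstraction in the proof of Theorem 1 preserves all possible results of each step. The same boundary thus applies if plans must succeed for every choice.

Query coherence is not appropriate for every domain. By Lemma 2, without functionality a query that mentions no object, such as "some block is being held", is never forgotten. Conditions intended to describe only the present should therefore refer to named objects.

Two cases remain open, both for atomic effects. One is decidability for cyclic TBoxes that are not typed, such as $\{\mathsf{funct}\,f\}$. The other is the exact complexity for each acyclic TBox with functional roles. Finally, our compilation uses predicates of large arity, and we have not evaluated it on planning systems.

## References

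Artale, A.; Calvanese, D.; Kontchakov, R.; and Zakharyaschev, M. 2009. The DL-Lite family and relations. *JAIR* 36.

Baader, F.; Koopmann, P.; Kriegel, F.; and Nuradiansyah, A. 2021. Computing optimal repairs of quantified ABoxes w.r.t. static EL TBoxes. In *CADE*.

Bagheri Hariri, B.; Calvanese, D.; Montali, M.; De Giacomo, G.; De Masellis, R.; and Felli, P. 2013. Description logic knowledge and action bases. *JAIR* 46.

Borgwardt, S.; Nhu, D.; and Röger, G. 2025. Automated planning with ontologies under coherence update semantics. arXiv:2507.15120.

Borgwardt, S.; Nhu, D.; and Röger, G. 2026. Planning with Horn inclusions under coherence update semantics in DL-Lite. arXiv:2612.17000.

Calvanese, D.; De Giacomo, G.; Lembo, D.; Lenzerini, M.; and Rosati, R. 2007. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. *J. Autom. Reasoning* 39.

Calvanese, D.; Montali, M.; Patrizi, F.; and Stawowy, M. 2016. Plan synthesis for knowledge and action bases. In *IJCAI*.

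Cuenca Grau, B.; Jiménez-Ruiz, E.; Kharlamov, E.; and Zheleznyakov, D. 2012. Ontology evolution under semantic constraints. In *KR*.

De Giacomo, G.; Oriol, X.; Rosati, R.; and Savo, D. F. 2021. Instance-level update in DL-Lite ontologies through first-order rewriting. *JAIR* 70.

Gottlob, G., and Schwentick, T. 2012. Rewriting ontological queries into small nonrecursive Datalog programs. In *KR*.

Lembo, D.; Rosati, R.; and Savo, D. F. 2019. Revisiting controlled query evaluation in description logics. In *IJCAI*.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Poggi, A.; Lembo, D.; Calvanese, D.; De Giacomo, G.; Lenzerini, M.; and Rosati, R. 2008. Linking data to ontologies. *J. Data Semantics* 10.

van Emde Boas, P. 1997. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker.
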